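# Optimal Hold Time in Remnant Control of Preisach Operators with Thermal Creep

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the remnant of a Preisach operator can stay within $\varepsilon$ of a target when its relays switch by thermal activation over barriers that are linear in the input. Let $\theta$ be the normalized temperature and $T$ the time in which the saturated remnant decays to the target. Ageing the actuator gives a hold time that is linear in $\varepsilon$. For a positive real-analytic weight, we show that the optimal hold time is of order $\theta T/\log^2(1/\varepsilon)$, up to a factor $\log^3(1/\theta)$. This order is attained from any initial state by a rectangular pulse train of duration $O(\log(1/\varepsilon))$, whose number of pulses is polynomial in $1/\theta$ and $\log(1/\varepsilon)$. For measurable weights bounded above and away from zero, the optimal hold time is still polylogarithmic in $\varepsilon$. The results hold for small $\theta$, for targets strictly between the equilibrium and saturation remnants, and for $\varepsilon\le\theta^3$ down to a level doubly exponentially small in $1/\theta$.

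**Index Terms:** Hysteresis, Preisach operator, remnant control, creep, Newton's method

## I. Introduction

Hysteresis allows an actuator to keep a displacement after its input has been switched off. In real materials this memory is not permanent. Thermal fluctuations continue to switch domains, and the output creeps roughly linearly in the logarithm of time.

The classical Preisach operator [1] is rate independent and has no creep. Its standard thermal extension replaces each relay by a two-state element with Arrhenius switching rates [2]–[4]. At low temperature, the state of this model has been described approximately by a moving line in the Preisach plane [2], [3].

Creep can be compensated by inverse models while the driver stays connected [5]. Remnant control, on the other hand, aims to disconnect the driver. Iterative pulse laws for setting the remnant were given in [6], [7], and Keulen and Jayawardhana [8] accelerated them with Newton and secant updates. In the rate-independent setting of these works, a remnant that has been set stays forever. Their main application depends on how nearly this is true: the hysteretic deformable mirror of [9] aims at a stability of 10 pm over tens of minutes, with a remnant stroke of about 400 nm.

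It is known that the input history can make the later relaxation non-monotone [10], and that a suitable preparation can remove individual relaxation modes [11]. Holding a remnant requires more, since a continuum of modes must cancel one another over a whole time window while the output stays far from equilibrium. To our knowledge, the limits of such cancellation have not been determined.

In this paper, we determine them for positive weights at low temperature. We first represent the thermal state exactly by an interface line, which leads to an upper bound on the hold time of every input. We then construct interfaces whose creep cancels to all orders, apart from a fast transient and a negligible remainder, and realize them by short pulse trains. For analytic weights, the two bounds have the same dependence on the precision and on the retention time. Our two constructions borrow ideas from the control of the heat equation: the successive scales of Lebeau and Robbiano [12], and transmutation through the cosine transform [13].

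Section II introduces the model and states the main theorem. Section III studies the remnant trajectory and proves the upper bounds. Section IV constructs the compensating interfaces. Section V turns them into pulse trains and treats unknown weights.

## II. Thermally activated Preisach operators and remnant holding problem

We write $x_+=\max(x,0)$, and $f\asymp g$ means $cg\le f\le Cg$. Throughout, $\chi$ is a fixed smooth even function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

### A. Thermally activated Preisach operator

Fix $A>0$ and let $P=\{(\alpha,\beta):-A\le\beta\le\alpha\le A\}$. For a normalized temperature $\theta>0$, put
$$a=e^{-\alpha/\theta},\qquad b=e^{\beta/\theta},\qquad \mu=e^{-A/\theta}.$$
The relay $(\alpha,\beta)$ is in the state $+1$ with probability $p$. With the attempt time as the unit of time, the dynamics and the output are
$$\dot p=ae^{u/\theta}(1-p)-be^{-u/\theta}p,\qquad y=\iint_P w\,(2p-1)\,d\alpha\,d\beta. \tag{1}$$
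The classical relay is the formal limit $\theta\to0$. We use the following assumptions on the weight.

- **W1.** $w$ is measurable and $0<w_-\le w\le w_+$.
- **W2.** In addition, on $P_0=[0,A]\times[-A,0]$ the weight agrees with a function that is real-analytic near $P_0$.

Under W2 we fix $r>0$ such that $w|_{P_0}$ extends holomorphically to the product of the complex $r$-neighborhoods of $[0,A]$ and $[-A,0]$, with $\operatorname{Re}w\ge w_-/2$ and $|w|\le2w_+$. Uniform and Gaussian weights satisfy W2.

### B. Remnant holding problem

A *history* is a bounded measurable input on $(-\infty,0]$, continued by zero for $t>0$. It determines a unique bounded solution of (1). Given a target $y_d$, the *optimal hold time* is
$$H(\varepsilon)=\sup\{H:\ \text{some history gives } |y(t)-y_d|\le\varepsilon \text{ for all } t\in[0,H]\}.$$
No limit is placed on the amplitude, duration or complexity of the history.

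At zero input, $p$ tends to $a/(a+b)$ and $y$ tends to an equilibrium value $y_{\rm eq}$. From the saturated state $p\equiv1$, the output follows the decreasing curve
$$R(t)=y_{\rm eq}+2\iint_P w\,\frac{b}{a+b}\,e^{-(a+b)t}\,d\alpha\,d\beta .$$
The *retention time* $T$ of the target is defined by $R(T)=y_d$.

**Theorem II.1.** *Assume W1 and fix $\eta\in(0,A/2)$. There are positive constants $c,C,c_0,\theta_0,\gamma$ such that the following holds whenever*
$$\theta\le\theta_0,\qquad e^{\eta/\theta}\le T\le e^{(A-\eta)/\theta},\qquad \exp(-e^{c_0/\theta})\le\varepsilon\le\theta^3. \tag{2}$$

*(a) The optimal hold time satisfies*
$$\frac{c\,\theta T}{\log^{1/\gamma}(1/\varepsilon)}\le H(\varepsilon)\le \frac{C\,\theta T\log^2(1/\theta)}{\log(1/\varepsilon)}.$$

*(b) Under W2,*
$$\frac{c\,\theta T}{\log^{2}(1/\varepsilon)}\le H(\varepsilon)\le \frac{C\,\theta T\log^3(1/\theta)}{\log^2(1/\varepsilon)}.$$

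*(c) Each lower bound is attained, simultaneously for all initial states, by an input with values in $\{0,\pm A\}$ and duration at most $C\log(1/\varepsilon)$. With $n=1/\theta+\log(1/\varepsilon)$, this input switches at most $Cn/\varepsilon$ times in (a) and at most $Cn^{22}$ times in (b).*

Here and below, constants depend only on $A,\eta,w_\pm$ and, under W2, on $r$. We assume (2) from now on and decrease $\theta_0$ and $c_0$ when needed. In particular, $\theta T$ exceeds each of the fixed powers of $\log(1/\varepsilon)$ that occur below.

The condition on $T$ is mild. As $\theta\to0$, the difference $R(e^{h/\theta})-y_{\rm eq}$ tends to $2\iint_{h<-\beta<\alpha<A}w$, which decreases continuously and strictly in $h\in(0,A)$. So every fixed target strictly between the limiting equilibrium and saturation remnants is covered for some $\eta$. Targets below equilibrium follow from the symmetry $(u,\alpha,\beta,p)\mapsto(-u,-\beta,-\alpha,1-p)$.

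## III. Remnant trajectory and its properties

For a history $u$ and $\sigma\ge0$, define
$$X=\int_{-\sigma}^0e^{u/\theta}dt,\qquad Y=\int_{-\sigma}^0e^{-u/\theta}dt,\qquad s=\frac{X+Y}2,\qquad z=\frac{X-Y}2 .$$
We call the function $z(s)$ the *interface*. The quantities $\theta\log X$ and $-\theta\log Y$ are smoothed running extrema of the input, so the curve $(X,Y)$ is a thermal version of the Preisach staircase. We have
$$ds=\cosh(u/\theta)\,d\sigma,\qquad z'(s)=\tanh(u/\theta). \tag{3}$$
Hence the interfaces of histories are exactly the Lipschitz functions with $z(0)=0$ and $\|z'\|_\infty<1$.

**Proposition III.1.** *For every history and every $t\ge0$,*
$$p(t)-\frac a{a+b}=2\int_0^\infty\!\!\int_0^{z(s)}ab\,e^{-a(s+t+\zeta)-b(s+t-\zeta)}\,d\zeta\,ds. \tag{4}$$
*For the saturated state $p(0)\equiv1$, the same formula holds with $z(s)=s$.*

*Proof.* Variation of constants gives $p(0)=\int ae^{-aX-bY}dX$ along the curve $(X,Y)$. This is the mass above the curve for the probability density $abe^{-aX-bY}$ on the positive quadrant. The mass above the diagonal is $a/(a+b)$. Subtracting, and using the coordinates $(s+\zeta,s-\zeta)$, gives (4) at $t=0$. For the saturated state, the region above the curve is the whole quadrant. For $t>0$, both sides are multiplied by $e^{-(a+b)t}$. $\square$

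The relays outside $P_0$ relax quickly, and it is convenient to modify their weight. We define a weight $\tilde w$ on the quadrant $a,b\ge\mu$. For part (a) of the theorem, let $\tilde w=w$ on $P_0$ and $\tilde w=w_-$ elsewhere. For part (b), let $\tilde w=w(\psi(\alpha),-\psi(-\beta))$, where $w$ denotes the holomorphic extension and
$$\psi(\alpha)=\alpha+2\theta\int_0^\infty\exp(-e^{\varrho+\sigma})\,d\sigma,\qquad \varrho=\frac{\alpha+r/2}{2\theta}.$$

On the strip $|\operatorname{Im}\alpha|\le2\theta$, the integral is $O(1)$ for $\operatorname{Re}\varrho\ge0$, while $\psi'=1-\exp(-e^\varrho)=O(e^{\operatorname{Re}\varrho})$ for $\operatorname{Re}\varrho\le0$. Thus $\psi(\alpha)=\max(\operatorname{Re}\alpha,-r/2)+O(\theta)$. As a function of $(a,b)$, the weight $\tilde w$ is therefore holomorphic for $|\arg(a-\mu)|,|\arg(b-\mu)|<2$, with $\operatorname{Re}\tilde w\ge w_-/2$ and $|\tilde w|\le2w_+$. On $P_0$ we have $|\tilde w-w|\le C\theta\exp(-e^{r/(4\theta)})$.

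In both cases, put
$$V(X,Y)=\int_\mu^\infty\!\!\int_\mu^\infty\tilde w\,e^{-aX-bY}da\,db,\qquad F_z(t)=\int_0^\infty\!\!\int_0^{z(s)}V(s+t+\zeta,s+t-\zeta)\,d\zeta\,ds.$$

**Proposition III.2.**

*(i) For $t\ge1$, we have $|y(t)-y_{\rm eq}-4\theta^2F_z(t)|\le e^{-t}+\varepsilon/8$.*

*(ii) For $X,Y>0$, we have $V\asymp e^{-\mu(X+Y)}/(XY)$. For $\operatorname{Re}X,\operatorname{Re}Y>0$, the function $V$ is holomorphic and*
$$|V|\le \frac{Ce^{-\mu\operatorname{Re}(X+Y)}}{\operatorname{Re}X\,\operatorname{Re}Y}.$$
*Under W2, it extends holomorphically to $X,Y\notin(-\infty,0]$, and the denominator can be replaced by $|XY|$.*

*(iii) If $\Gamma_t$ is the curve $(X+t,Y+t)$, then*
$$2F_z'(t)=\int_{\Gamma_t}V\,dY-\int_{\Gamma_t}V\,dX. \tag{5}$$

*Proof.* (i) Integrate (4), using $d\alpha\,d\beta=\theta^2da\,db/(ab)$. This gives the exact formula with $w\mathbf 1_P$ in place of $\tilde w$. The left side of (4) is at most $e^{-(a+b)t}$ in modulus. For either weight, the relays with $a>1$ or $b>1$ therefore contribute at most $C\theta^2e^{-t}(1+A/\theta)$. The change of weight on $P_0$ contributes at most $\varepsilon/8$ if $c_0\le r/5$.

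(ii) The first two claims follow from the bounds on $\tilde w$. For the third, rotate the rays of integration about $\mu$ by the angles $-0.6\arg X$ and $-0.6\arg Y$.

(iii) Let $G(s,z)=\int_0^zV(s+\zeta,s-\zeta)\,d\zeta$. The function $s\mapsto G(s+t,z(s))$ vanishes at $0$ and at $\infty$. Integrating its derivative gives $F_z'+\int Vz'\,ds=0$, and $2z'\,ds=dX-dY$. $\square$

Write $F_d=(y_d-y_{\rm eq})/(4\theta^2)$, and let $F_{\rm sat}$ correspond to $z(s)=s$. By (i),
$$|F_d-F_{\rm sat}(T)|\le\theta. \tag{6}$$
By (5), $-F_{\rm sat}'(t)\asymp1/(\theta T)$ for $t\asymp T$. Saturating the actuator and letting it age therefore holds the target only for a time of order $\varepsilon T/\theta$. The next proposition shows that every history leaves the target well before time $T$.

**Proposition III.3.** *For every history there is $t_*\in[\theta T,\,C\theta T\log(1/\theta)]$ with $|F_z(t_*)-F_d|>1$.*

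*Proof.* Let $t_1=K\theta T\log(1/\theta)$, where $K\ge1$ is a constant chosen below. The other constants in this proof do not depend on $K$, and $2t_1\le T$ for small $\theta$. Suppose that $|F_z-F_d|\le1$ on $[t_1,2t_1]$, and fix $t$ in this interval.

Write $\Gamma_t$ as an increasing graph $Y=\varphi(X)$, $X\ge t$, and let $X_1=\varphi^{-1}(2T)$. By (2), the measure $dm=e^{-\mu X}dX/X$ on $[t,\infty)$ has total mass $\asymp1/\theta$. By (6),
$$-4\le2F_z(t)-2F_{\rm sat}(T)=\int_t^\infty\!\!\int_{\varphi(X)}^{\min(X,T)}V\,dY\,dX\le C\int_t^{X_1}\Big(\log\frac T\varphi\Big)_+dm-c\,m([X_1,\infty)).$$
It follows that
$$\int_t^{X_1}\Big[1+\Big(\log\frac T\varphi\Big)_+\Big]dm\ge\frac c\theta. \tag{7}$$

The bracket in (7) is at most $2T/\varphi$, so $\int_{\Gamma_t}V\,dX\ge c/(\theta T)$. It is also at most $2\log(1/\theta)$, because $\varphi\ge\theta T$. Hence $\log(X_1/t)\ge c/(\theta\log(1/\theta))$, which gives $X_1\ge T/\theta$. Splitting the curve at $X_1$, we obtain
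$$\int_{\Gamma_t}V\,dY\le\frac{C\log(2T/t)}t+\frac C{\theta X_1}\le\frac C{K\theta T}+\frac CT.$$
For large $K$ and small $\theta$, (5) yields $F_z'\le-c/(\theta T)$ on $[t_1,2t_1]$. Then $F_z$ drops by at least $cK\log(1/\theta)>2$ on this interval, a contradiction. $\square$

We combine this with the two-constants theorem [14]. If $f$ is holomorphic with $|f|\le M$ on a disc, and $|f|\le m\le M$ on a segment inside it, then $|f|\le m^cM^{1-c}$ on any smaller concentric disc. The exponent $c>0$ depends only on the shape of the configuration.

*Proof of the upper bounds in Theorem II.1.* Let $k=1$ in (a) and $k=2$ in (b). Suppose that a history holds the target on $[0,H]$. We may assume $H\ge2\log(1/\varepsilon)$, since otherwise the bound follows from (2). Then $f=F_z-F_d$ satisfies $|f|\le\varepsilon/\theta^2<1$ on $[\log(1/\varepsilon),H]$, so $H<t_*$.

Regard $f$ as a function of $\tau=t^{1/k}-1$. Let $h<\tau_*$ be the values of $\tau$ at $H$ and $t_*$, and consider the half-disc $\operatorname{Re}\tau>0$, $|\tau|<2\tau_*$. There we have $|t|\le1/\mu$. If $k=1$, then $\operatorname{Re}t\ge1$. If $k=2$, then
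$$|X+t|=|\sqrt t+i\sqrt X|\,|\sqrt t-i\sqrt X|\ge1\qquad(X\ge0).$$
Integrating the bounds of Proposition III.2(ii) over the positive quadrant shows that $f$ is holomorphic on the half-disc, with $|f|\le M=C\theta^{-2}$.

On $[0.8h,h]$ we have $|f|\le\varepsilon M$. The two-constants theorem gives $\log(M/|f|)\ge c\log(1/\varepsilon)$ on the disc $|\tau-h|\le h/4$. On the rest of the half-disc, the minimum principle for superharmonic functions gives
$$\log\frac M{|f|}\ge c\log\frac1\varepsilon\cdot\left[\log\left|\frac{\tau+h}{\tau-h}\right|-\log\frac{2\tau_*+h}{2\tau_*-h}\right],$$
because the bracket is at most $\log9$ on the small circle and is nonpositive on the outer boundary.

At $\tau_*$, the bracket is at least $h/\tau_*$ and $|f|>1$. Whether or not $\tau_*$ lies in the small disc, we obtain $\log M\ge c(h/\tau_*)\log(1/\varepsilon)$. Therefore
$$H\le Ct_*\left(\frac{\log(1/\theta)}{\log(1/\varepsilon)}\right)^k,$$
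and Proposition III.3 completes the proof. $\square$

## IV. Newton and fixed-point methods for creep compensation

Let $v=\tanh(A/\theta)$. We start from the interface $z_0(s)=v(s-T)_+$, which corresponds to a reset with amplitude $A$ followed by ageing for the time $T$. For a small constant $\delta$, fixed before $\theta_0$, put
$$S=\delta\theta T,\qquad D=\frac T{2S}=\frac1{2\delta\theta},\qquad E_0(t)=F_{z_0}(St)-F_d.$$

Beyond $(T,T)$, the curve of $z_0$ is a ray with $dY/dX=\mu^2$. By Proposition III.2, $|F_{z_0}(0)-F_{\rm sat}(T)|\le C\mu/T$. Moreover, $F_{z_0}$ is holomorphic for $\operatorname{Re}t>-T$, and (5) gives $|F_{z_0}'|\le C/(\theta T)$ for $|t|\le T/2$. Together with (6), this gives
$$|E_0(t)|\le C\delta\qquad(|t|\le2). \tag{8}$$

A *compensator* is a Lipschitz function $x$ supported in $[0,2D]$, with $x(0)=0$ and $|x'|\le1/4$. The interface $z(s)=z_0(s)+Sx(s/S)$ has the error
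$$E(t):=F_z(St)-F_d=E_0(t)+\Phi_S[x](t), \tag{9}$$
where
$$\Phi_\sigma[x](t)=\int_0^\infty\!\!\int_0^{x(s)}\sigma^2V\big(\sigma(s+t+\zeta),\sigma(s+t-\zeta)\big)\,d\zeta\,ds.$$
The design problem is to make $E$ vanish as fast as possible as $t\to0$.

### A. Bounded weights

We first cancel finitely many Taylor coefficients on one time scale.

**Proposition IV.1.** *There is $C_0\ge4$ with the following property. Let $0<\sigma\le S$, $m\ge1$ and $d\in\mathbb R^m$ with $|d|_\infty\le C_0^{-m}$. Then there is a Lipschitz function $x$ supported in $[1,2]$ such that the first $m$ Taylor coefficients of $\Phi_\sigma[x]$ at $0$ are given by $d$, and*
$$|x'|\le4^{-m},\qquad|\Phi_\sigma[x](t)|\le4^{-m}\quad(\operatorname{Re}t\ge-1/2).$$

*Proof.* The linearization of $\Phi_\sigma$ at $0$ is $x\mapsto\int K(s+t)x(s)\,ds$. Since $\mu\sigma\le1$,
$$K(s)=\sigma^2V(\sigma s,\sigma s)=\int_0^\infty e^{-\lambda s}\nu(\lambda)\,d\lambda,\qquad c(\lambda-2)_+\le\nu(\lambda)\le C\lambda.$$
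For $\xi\in\mathbb R^m$, put $g_\xi=\sum_{i<m}\xi_iK^{(i)}/i!$, and let $x_\xi=(s-1)(2-s)g_\xi$ on $[1,2]$. Let $J(\xi)$ be the vector of the first $m$ Taylor coefficients of $\Phi_\sigma[x_\xi]$. Cauchy's estimates give $|g_\xi|\le C^m|\xi|$ for $\operatorname{Re}s\ge1/2$, and $\|J''(\xi)\|\le C^m$ for $|\xi|\le C^{-m}$. The matrix $J'(0)$ is symmetric, and we claim that for $|\xi|=1$,
$$\xi^\top J'(0)\xi=\int_1^2(s-1)(2-s)g_\xi^2\,ds\ge C^{-m}. \tag{10}$$

Let $\Pi(\lambda)=\sum_i\xi_i(-\lambda)^i/i!$. By Cauchy's estimate and expansion in Legendre polynomials,
$$|\xi_i|\le\max_{|\lambda|\le m}|\Pi|\le C^m\|\Pi\|_{L^2(3m,6m)}.$$
Consequently
$$\sum_i\xi_i\,\frac{g_\xi^{(i)}(3/2)}{i!}=\int_0^\infty\Pi^2e^{-3\lambda/2}\nu\,d\lambda\ge C^{-m}.$$
So $|g_\xi|\ge C^{-m}$ somewhere on the disc $|s-3/2|\le1/4$. By the two-constants theorem, the same holds, with a larger $C$, at a point of $[5/4,7/4]$. Since $|g_\xi'|\le C^m$ on $[1,2]$, (10) follows.

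Now apply Newton's method
$$\xi^{k+1}=\xi^k-J'(\xi^k)^{-1}\big(J(\xi^k)-d\big),\qquad\xi^0=0.$$
Suppose that $B$ bounds $\|J'(0)^{-1}\|$, that it bounds $\|J''\|$ on the ball $|\xi|\le2B|d|$, and that $2B^3|d|<1$. Kantorovich's theorem [15] then states that the iteration converges to a solution of $J(\xi)=d$ in that ball. We take $B=C^m$, and all the claims follow for large $C_0$. $\square$

The exponential ill-conditioning in this proposition can be overcome by moving to a shorter time scale each time the order is doubled.

**Theorem IV.2.** *Under W1, there are $\gamma>0$, depending only on $w_\pm$, and a compensator with $|E(t)|\le3\cdot2^{-t^{-\gamma}}$ for $0<t\le1$.*

*Proof.* Let $L=2C_0^2$. We construct functions $E_j$ that are holomorphic and bounded by $C_0^{-2^j}$ on $|t|\le L^{-j}$. For $j=0$ this is (8) with small $\delta$.

Given $E_j$, the Taylor coefficients of $t\mapsto E_j(L^{-j}t)$ are at most $C_0^{-2^j}$ in modulus. Proposition IV.1 with $m=2^j$ provides $x_j$ such that
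$$E_{j+1}(t)=E_j(t)+\Phi_{L^{-j}S}[x_j](L^jt)$$
vanishes to order $2^j$ at $0$. Since $|E_{j+1}|\le1$ on $|t|\le L^{-j}/2$, Schwarz's lemma gives $|E_{j+1}|\le(2/L)^{2^j}=C_0^{-2^{j+1}}$ on $|t|\le L^{-j-1}$.

The terms of $x(s)=\sum_jL^{-j}x_j(L^js)$ have disjoint supports, so $x$ is a compensator and $E=\lim E_j$ for $t>0$. For $L^{-j-1}<t\le L^{-j}$,
$$|E(t)|\le C_0^{-2^j}+\sum_{i\ge j}4^{-2^i}\le3\cdot2^{-2^{j+1}}.$$
The claim follows with $\gamma=\log2/\log L$. $\square$

### B. Analytic weights

To obtain the sharp exponent, we treat all time scales at once. Let
$$\Omega=\{t:\operatorname{Re}t^{-1/2}>1\},$$
which is the interior of a cardioid in the unit disc, with its cusp at $0$. Let $\mathcal A$ be the Banach space of holomorphic functions on $\Omega$ that are real on $(0,1)$, with the norm $\|f\|=\max_{k\le9}\sup_\Omega|f^{(k)}|$. Write
$$\mathcal Ch(t)=\int_0^\infty\frac{h(s)}{s+t}\,ds.$$
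The next proposition uses a truncated Laplace transform, as in the classical Borel–Ritt construction.

**Proposition IV.3.** *There is a linear map $f\mapsto h_f$ from $\mathcal A$ to real $C^1$ functions on $(0,\infty)$ such that*
$$|h_f(s)|\le C\|f\|\min(s^8,s^{-1/2}),\qquad s|h_f'(s)|\le C\|f\|,$$
*and $|f(t)-\mathcal Ch_f(t)|\le C\|f\|e^{-1/\sqrt t}$ for $0<t\le1/9$.*

*Proof.* Let $\|f\|=1$. The domain $\Omega$ is star-shaped about $0$ and meets each small circle about $0$ in a single arc. Hence $f(t)=\sum_{k\le8}f_kt^k+O(|t|^9)$ on $\Omega$. With $q=t^{-1/2}$, this reads
$$f/q=\sum_{k\le8}f_kq^{-2k-1}+O(|q|^{-19})\qquad(\operatorname{Re}q>1).$$

By Laplace inversion on the line $\operatorname{Re}q=2$, the function $f/q$ is the Laplace transform of $\phi(\sigma)=\sum_kf_k\sigma^{2k}/(2k)!+\phi_1(\sigma)$. Here $\phi_1\in C^{17}(\mathbb R)$ vanishes for $\sigma\le0$, and its derivatives up to order $17$ are $O(e^{2\sigma})$. The even extension of $\phi$ is thus $C^{17}$, and
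$$\chi(\sigma)\phi(\sigma)=\int_0^\infty\hat\phi(\xi)\cos(\sigma\xi)\,d\xi,\qquad|\hat\phi|+|\hat\phi'|\le C(1+\xi)^{-17}.$$

Define $h_f(s)=\xi\hat\phi(\xi)/2$ with $\xi=s^{-1/2}$. This function has the stated bounds, and
$$q\int_0^\infty e^{-q\sigma}\chi\phi\,d\sigma=\int_0^\infty\frac{q^2\hat\phi(\xi)}{q^2+\xi^2}\,d\xi=\mathcal Ch_f(t).$$
Finally, $f-\mathcal Ch_f=q\int_1^\infty e^{-q\sigma}(1-\chi)\phi\,d\sigma=O(e^{-q})$ for $q\ge3$. $\square$

We next express the linear part of $\Phi_S$ through $\mathcal C$. Assume W2 and put
$$\omega(s)=e^{-2\mu Ss},\qquad U(s,\zeta)=\frac{S^2V\big(S(s+\zeta),S(s-\zeta)\big)}{\omega(s)}.$$
Then $\omega\asymp1$ on $[0,2D]$, and $\Phi_S[x]=\omega\Psi[x]$, where
$$\Psi[x](t)=\int_0^\infty\omega(s)\int_0^{x(s)}U(s+t,\zeta)\,d\zeta\,ds.$$

Let $d$ be the distance from $t$ to $(-\infty,-s/2]$. For real $|\zeta|\le s/2$, Proposition III.2(ii) and Cauchy's estimates give
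$$|\partial_t^k\partial_\zeta^iU(s+t,\zeta)|\le Cd^{-2-k-i}\qquad(k\le9,\ i\le1). \tag{11}$$
Moreover,
$$d\ge c\min(s^{3/2},s)\qquad(t\in\Omega). \tag{12}$$
To check (12), write $t=q^{-2}$ and $s'=\xi^{-2}$ with $s'\ge s/2$. If $|q|\ge2\xi$, then $|s'+t|\ge3s'/4$. Otherwise
$$|s'+t|=\frac{|q+i\xi|\,|q-i\xi|}{|q|^2\xi^2}\ge\frac1{2\xi^3},$$
since both factors in the numerator exceed $1$ and one of them is at least $|q|$.

From the definition of $V$,
$$U(s,0)=\int_0^\infty e^{-\lambda s}\lambda\kappa(\lambda)\,d\lambda,\qquad\kappa(\lambda)=\int_0^1\tilde w\Big(\mu+\frac{\sigma\lambda}S,\ \mu+\frac{(1-\sigma)\lambda}S\Big)d\sigma,$$
where $\tilde w$ is written in the variables $(a,b)$. The function $\kappa$ is bounded and holomorphic for $|\arg\lambda|<2$, with $\operatorname{Re}\kappa\ge w_-/2$.

Let $\ell$ be the inverse Laplace transform of $1/(\lambda\kappa)$. Computing it along the rays $\arg\lambda=\pm1.9$, joined by an arc of radius $1/s$, gives $|\ell(s)|+s|\ell'(s)|\le C$. If $|h|\le C\min(1,s^{-1/2})$, then Fubini's theorem and the convolution rule for Laplace transforms give
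$$\int_0^\infty U(s+t,0)\,(\ell*h)(s)\,ds=\mathcal Ch(t)\qquad(t>0). \tag{13}$$
From $(\ell*h)(s)=s\int_0^1\ell(s\sigma)h(s-s\sigma)\,d\sigma$ we also obtain
$$|(\ell*h)(s)|\le C\int_0^s|h|,\qquad|(\ell*h)'|\le C\sup_s\big(|h|+s|h'|\big). \tag{14}$$

**Theorem IV.4.** *Under W2, there is a compensator with $|E(t)|\le e^{-1/\sqrt t}$ for $0<t\le1/9$.*

*Proof.* For $f\in\mathcal A$, define $x_f=\chi(s/D)(\ell*h_f)/\omega$. By (14),
$$|x_f|\le C\|f\|\min(s^9,s^{1/2}),\qquad|x_f'|\le C\|f\|. \tag{15}$$
So $x_f$ is a compensator when $\|f\|$ is small. By (13), $\Psi[x_f]=\mathcal Ch_f+Bf+Q(f)$, where
$$Bf=-\int_D^\infty\big(1-\chi(s/D)\big)U(s+t,0)\,(\ell*h_f)\,ds,$$
$$Q(f)=\int_0^\infty\omega(s)\int_0^{x_f(s)}\big[U(s+t,\zeta)-U(s+t,0)\big]\,d\zeta\,ds.$$

By (11) and (12), $\|Bf\|\le CD^{-1/2}\|f\|$. Using also (15),
$$\|Q(f)-Q(\tilde f)\|\le C(\|f\|+\|\tilde f\|)\|f-\tilde f\|\left(\int_0^1s^{18}(s^{3/2})^{-12}ds+\int_1^\infty s\cdot s^{-3}ds\right),$$
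and both integrals equal $1$. Finally, $\|E_0/\omega\|\le C\delta$ by (8).

Choose a small radius $r_0$, then $\delta$, and then $\theta_0$. The update law
$$f_{k+1}=-E_0/\omega-Bf_k-Q(f_k) \tag{16}$$
then maps the ball $\|f\|\le r_0$ into the ball of half that radius, with Lipschitz constant at most $1/2$. At its fixed point, (9) becomes $E=\omega(\mathcal Ch_f-f)$. Proposition IV.3 gives the claim. $\square$

In the original units, the drift of this interface is at most $4\theta^2\exp(-\sqrt{S/t})$ for $1\le t\le S/9$, apart from the two small terms in Proposition III.2(i).

## V. Pulse-train realization

By (3), an interface with slope at most $1/4$ on $[0,T]$ takes a time of order $T$ to write. We therefore replace it by a zigzag with slopes $\pm v$, which is written $\cosh(A/\theta)$ times faster than it would be at zero input.

Let $s_0=\varepsilon/S$ and $0<\rho\le1/8$. Partition $[s_0,2D]$ into at most $Cn/\rho$ cells whose endpoints have ratio at most $1+\rho$, with $2/n$ as one of the nodes. Add the cell $[0,s_0]$. For a compensator $x$, define on each cell $[s',s'']$
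$$Zx(s)=\min\{x(s')+v(s-s'),\ x(s'')+v(s''-s)\}.$$
Then $Zx$ has slopes $\pm v$ and agrees with $x$ at the nodes. Formula (9) also holds for $Zx$. For $s\ge s_0$, we have $|Zx|\le s/2$ and
$$|Zx-x|\le2\rho s,\qquad|(Zx-x)-(Z\tilde x-\tilde x)|\le\rho s\|x'-\tilde x'\|_\infty. \tag{17}$$

A coarse zigzag produces creep of its own, which we cancel with a second linear inverse. Let $\mathcal B$ be the Banach space of holomorphic functions on the sector $\Sigma=\{|\arg t|<\pi-1/n\}$ that are real for $t>0$, with the norm $\|g\|_{\mathcal B}=\sup_\Sigma(1+|t|^{1/2})|g|$.

**Proposition V.1.** *There is a linear map $g\mapsto h^g$ from $\mathcal B$ to real $C^1$ functions on $(0,\infty)$ such that*
$$|h^g(s)|\le C\|g\|_{\mathcal B}\min(1,s^{-1/2}),\qquad s|(h^g)'(s)|\le Cn\|g\|_{\mathcal B},$$
*and $|g(t)-\mathcal Ch^g(t)|\le Ce^{-n}\|g\|_{\mathcal B}$ for $t>0$.*

*Proof.* Let $\|g\|_{\mathcal B}=1$ and $G(\tau)=(1+e^{\tau/2})g(e^\tau)$. Let $G_n$ be the convolution of $G$ with the kernel whose Fourier transform is $\chi(\xi/n)$. This function is entire. Shifting the line of integration to within $3/n$ of $\operatorname{Im}\tau$ gives $|G_n|\le C$ for $|\operatorname{Im}\tau|\le\pi+1/n$. Hence $|G_n'|\le Cn$ for $|\operatorname{Im}\tau|\le\pi$.

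A function that is holomorphic and bounded by $1$ on $|\operatorname{Im}\tau|<2$ is within $Ce^{-n}$, on $\mathbb R$, of an entire function of exponential type $n/2$ [16]. Our convolution reproduces such functions, so $|G-G_n|\le Ce^{-n}$ on $\mathbb R$.

Apply Cauchy's formula on the slit plane to $g_n(t)=G_n(\log t)/(1+t^{1/2})$. It gives $g_n=\mathcal Ch^g$ with $h^g(s)=-\pi^{-1}\operatorname{Im}g_n(-s+i0)$, and the bounds follow. $\square$

**Proposition V.2.** *In each of the following cases there is a compensator $x$ such that the error $E$ of $Zx$ satisfies, for $1/S\le t\le1/9$:*

*(a) $|E(t)|\le3\cdot2^{-t^{-\gamma}}+C\varepsilon/\theta$, under W1 with $\rho=\varepsilon$;*

*(b) $|E(t)|\le e^{-1/\sqrt t}+C\varepsilon$, under W2 with $\rho=n^{-21}$.*

*Proof.* (a) Take $x$ from Theorem IV.2. By (17) and Proposition III.2(ii),
$$|\Phi_S[Zx]-\Phi_S[x]|\le C\int_{s_0}^{2D}\frac{\rho s\,ds}{(s+t)^2}+\frac{Cs_0^2}{t^2}\le\frac{C\varepsilon}\theta.$$

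(b) We use the norm $N=\|f\|+n^{16}\|g\|_{\mathcal B}$ on $\mathcal A\times\mathcal B$ and work in the ball $N\le r_0$. Put
$$x^g=\chi(ns)(\ell*h^g)/\omega,\qquad x=x_f+x^g.$$
By (14), $|x^g|\le Cs\|g\|_{\mathcal B}$ and $|(x^g)'|\le Cn\|g\|_{\mathcal B}$. Thus $|x'|\le CN$, and $x$ is a compensator. By (13),
$$\Psi[Zx]=\mathcal Ch_f+Bf+Q(f)+\mathcal Ch^g+B_1g+J_{\rm out}+J_{\rm in}+J_0,$$
where
$$B_1g=-\int_{1/n}^\infty\big(1-\chi(ns)\big)U(s+t,0)(\ell*h^g)\,ds.$$
The terms $J_{\rm out}$, $J_{\rm in}$ and $J_0$ are the integrals over $[2/n,2D]$, $[s_0,2/n]$ and $[0,s_0]$, respectively, of
$$\omega(s)\left[\int_x^{Zx}U(s+t,\zeta)\,d\zeta+\int_0^{x^g}\big(U(s+t,x_f+\zeta)-U(s+t,0)\big)\,d\zeta\right]. \tag{18}$$

We estimate the new terms. By (11), (12) and (14), $\|B_1g\|\le Cn^{15}\|g\|_{\mathcal B}\le CN/n$.

On $[2/n,2D]$ we have $x^g=0$, and $|x_f|\le C\|f\|d$ for $t\in\Omega$. By (11), (12) and (17), both the norm and the Lipschitz constant of $J_{\rm out}$, as a map into $\mathcal A$, are at most
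$$C\rho\left(\int_{2/n}^1s\,(s^{3/2})^{-11}ds+\log2D\right)\le Cn^{-6}.$$

On $[s_0,2/n]$ we have $|x_f|\le Cn^{-8}sN$ and $|x^g|\le Cn^{-16}sN$. For $t\in\Sigma$, the distance in (11) satisfies $d\ge c(s+|t|)/n$. Both the modulus and the Lipschitz constant of (18) are therefore at most
$$C(\rho+n^{-24})\,n^3\,\frac{s}{(s+|t|)^2}.$$
Since $\log(1/s_0)\le Cn$, the norm and the Lipschitz constant of $J_{\rm in}$, as a map into $\mathcal B$, are at most $Cn^{-17}$.

It follows that the map
$$(f,g)\mapsto\big(-E_0/\omega-Bf-Q(f)-B_1g-J_{\rm out},\ -J_{\rm in}\big)$$
differs from (16) by terms of norm and Lipschitz constant $O(1/n)$. As $n\ge1/\theta$, it is a contraction of the ball. At its fixed point,
$$E/\omega=(\mathcal Ch_f-f)+(\mathcal Ch^g-g)+J_0.$$
We conclude by Propositions IV.3 and V.1, together with $e^{-n}\le\varepsilon$ and $|J_0|\le Cs_0^2/t^2\le C\varepsilon^2$. $\square$

*Proof of the lower bounds and of (c) in Theorem II.1.* By (3), the interface $z_0(s)+S(Zx)(s/S)$ from Proposition V.2 is produced by an infinitely long reset $u=A$, followed by at most $Cn/\rho$ pulses $\pm A$. These pulses have total duration $T/\cosh(A/\theta)\le1$.

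Under $u=A$, every relay relaxes at a rate of at least $ae^{A/\theta}\ge1$. Also, the difference between two solutions of (1) never grows. We can therefore shorten the reset to the duration $\log(C/\varepsilon)$ and start from an arbitrary state, at a cost of at most $\varepsilon/8$ in the output.

Let $t_0=\log(8/\varepsilon)$. Let $H'=cS/\log^{1/\gamma}(1/\varepsilon)$ in (a) and $H'=cS/\log^2(1/\varepsilon)$ in (b). For $t\in[t_0,H']$, Proposition V.2 gives $|E(t/S)|\le C\varepsilon/\theta$. Proposition III.2(i) then gives
$$|y(t)-y_d|\le3\varepsilon/8+C\theta\varepsilon\le\varepsilon.$$
We count the pause $[0,t_0]$ as part of the input. By (2), $H'\ge2t_0$, so the target is held for at least the time $H'/2$. $\square$

The construction uses the weight. The last proposition shows that the required information can be measured without waiting for any creep.

**Proposition V.3.** *There is a list of at most $Cn^4$ experiments with the following property. Each consists of three constant pulses, of total duration at most $9\log(1/\varepsilon)$, followed by one reading of $y$. If two weights satisfying W1 give readings that differ by at most $\varepsilon^3$, from arbitrary initial states, then their outputs differ by at most $C\varepsilon$ for every history with $|u|\le A$ and all $t\ge0$.*

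*Proof.* Let $\lambda_\pm\in[1,2\mu^{-2}]$ and $p_\pm$ be the relaxation rate and the steady state of a relay under $u=\pm A$. For $|u|\le A$, the vector $(e^{u/\theta},e^{-u/\theta})$ is a combination of its values at $\pm A$ with coefficients $c_\pm\ge0$. Hence $q=(p-p_-)/(p_+-p_-)$ satisfies $\dot q=c_+\lambda_+(1-q)-c_-\lambda_-q$. As in Proposition III.1,
$$q(0)=\int\lambda_+e^{-\lambda_+\tau_+-\lambda_-\tau_-}\,d\tau_+,\qquad\tau_\pm(\sigma)=\int_{-\sigma}^0c_\pm\,dt. \tag{19}$$

An experiment applies $-A$ for the time $3\log(1/\varepsilon)$, then $A$ for a time $\tau_1$, and then $-A$ for a time $\tau_2$. Up to an error $\varepsilon^3$ in $p$, it produces the state $q=(1-e^{-\lambda_+\tau_1})e^{-\lambda_-\tau_2}$. Let $\Delta(\tau_1,\tau_2)$ be the difference of the two outputs in this state.

The function $\Delta$ is holomorphic and bounded by $C$ for $|\operatorname{Im}\log\tau_i|<\pi/2$. Moving each $\tau_i\ge0$ to the nearest point of $[\mu^2\varepsilon^3,3\log(1/\varepsilon)]$ changes it by at most $C\varepsilon^3$. In the variable $\log\tau_i$, this interval has length at most $Cn$. We choose the experiments on a tensor Chebyshev grid in these variables, with $m=\lceil Cn^2\rceil$ nodes in each. The interpolation error is at most $Cn(\log m)(1+c/n)^{-m}\le\varepsilon^3$, and the Lebesgue constant is $O(\log^2m)$ [17]. Thus $\sup|\Delta|\le C\varepsilon^3\log^2n$ on the positive quadrant.

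Now partition the $\tau_+$-axis by a geometric grid of ratio $1+\varepsilon$ from $\mu^2\varepsilon/2$ to $\log(1/\varepsilon)$. Including the two end cells, there are at most $Cn/\varepsilon$ cells, each of mass at most $\varepsilon$ for the density $\lambda_+e^{-\lambda_+\tau_+}$. Since $\tau_-$ is monotone, freezing it on each cell changes (19) by at most $\varepsilon$. The resulting state is a signed sum of at most $Cn/\varepsilon$ states of the experimental form.

The outputs at time $0$ therefore differ by at most $C\varepsilon+Cn\varepsilon^2\log^2n\le C\varepsilon$. A later time is covered by shifting the history. $\square$

A pulse train designed for any admissible weight that fits the readings therefore holds the true actuator within $C\varepsilon$ of the target for the same length of time.

## VI. Conclusions

For thermally activated Preisach operators with positive weights at low temperature, we showed that precision in remnant control costs only a polylogarithmic factor in hold time. For analytic weights, this factor is $\log^2(1/\varepsilon)$, and the exponent cannot be improved.

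Several points remain open. The bounds for analytic weights differ by the factor $\log^3(1/\theta)$, and the exact exponent for measurable weights is not determined. The pulse count has not been optimized, the constants have not been evaluated, and the trains assume an amplifier that switches instantaneously. Weights that change sign, which produce butterfly loops, are not covered.

## References

[1] I. D. Mayergoyz, *Mathematical Models of Hysteresis and Their Applications*. Academic Press, 2003.

[2] G. Bertotti, "Energetic and thermodynamic aspects of hysteresis," *Phys. Rev. Lett.*, vol. 76, 1996.

[3] V. Basso, C. Beatrice, M. LoBue, P. Tiberto, and G. Bertotti, "Connection between hysteresis and thermal relaxation in magnetic materials," *Phys. Rev. B*, vol. 61, 2000.

[4] E. Della Torre, L. H. Bennett, R. A. Fry, and O. A. Ducal, "Preisach–Arrhenius model for thermal aftereffect," *IEEE Trans. Magn.*, vol. 38, 2002.

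[5] P. Krejčí and K. Kuhnen, "Inverse control of systems with hysteresis and creep," *IEE Proc. Control Theory Appl.*, vol. 148, 2001.

[6] J. Zhang, D. Torres, N. Sepúlveda, and X. Tan, "Programming of systems with hysteresis using pulsed inputs," in *Proc. American Control Conf.*, 2018.

[7] M. A. Vasquez-Beltran, B. Jayawardhana, and R. Peletier, "Recursive algorithm for the control of output remnant of Preisach hysteresis operator," arXiv:2007.05866, 2020.

[8] J. R. Keulen and B. Jayawardhana, "Newton and secant methods for iterative remnant control of Preisach hysteresis operators," arXiv:2406.11295, 2024.

[9] R. Huisman *et al.*, "High pixel number deformable mirror concept utilizing piezoelectric hysteresis for stable shape configurations," arXiv:2008.09338, 2020.

[10] M. LoBue *et al.*, "Magnetic aftereffect in spring magnets and the Preisach model of hysteresis," *IEEE Trans. Magn.*, vol. 33, pp. 3862–3864, 1997.

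[11] G. Teza *et al.*, "Speedups in nonequilibrium thermal relaxation: Mpemba and related effects," arXiv:2502.01758, 2025.

[12] G. Lebeau and L. Robbiano, "Contrôle exact de l'équation de la chaleur," *Comm. Partial Differential Equations*, vol. 20, 1995.

[13] L. Miller, "The control transmutation method and the cost of fast controls," *SIAM J. Control Optim.*, vol. 45, 2006.

[14] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] J. M. Ortega, "The Newton–Kantorovich theorem," *Amer. Math. Monthly*, vol. 75, 1968.

[16] N. I. Achieser, *Theory of Approximation*. Ungar, 1956.

[17] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.
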